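\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\VVV}{\mathcal{V}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eqd}{\stackrel{D}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}

\title{Skewness and matrix mean reversion in weak variance alpha-gamma
Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

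\begin{abstract}
Consider an Ornstein-Uhlenbeck process with an $n$-dimensional weak variance
alpha-gamma (WVAG) stationary distribution. Lu found its driving process and
innovation term for zero skewness and scalar mean reversion. We determine all
WVAG distributions and mean reversion matrices for which the process exists,
with explicit formulas in each case. We then realise every WVAG distribution,
however skewed, by the first $n$ coordinates of an explicit
$(n+1)$-dimensional Ornstein-Uhlenbeck process. If the skewness is nonzero and
the Brownian covariance $\Sigma$ is invertible, the extra coordinate is
necessary. If also $n\ge3$, the mean reversion matrix is unique up to the time
scale and the choice of that coordinate. For a WVAG driving process with
invertible $\Sigma$ and scalar mean reversion, we represent the innovation
exactly by $2n+1$ variance gamma or gamma terms and a compound Poisson term.
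The mean number of jumps is of cubic order in the sampling interval, and is
the least possible with this number of terms.

\medskip\noindent\emph{Keywords:} Ornstein-Uhlenbeck process, operator
self-decomposability, weak subordination, variance gamma, exact simulation.

\noindent\emph{MSC:} 60G51, 60G10, 60E07, 65C10.
\end{abstract}

\section{Introduction}

Let $Z$ be an $n$-dimensional L\'evy process, and let $\Lambda$ be a real
matrix whose eigenvalues have positive real parts. The solution of
\begin{equation}\label{sde}
\rmd X(t)=-\Lambda X(t)\,\rmd t+\rmd Z(t),\qquad t\ge0,
\end{equation}
with $X(0)$ independent of $Z$, is a \emph{L\'evy-driven Ornstein-Uhlenbeck
process (LDOUP)} with \emph{background driving L\'evy process (BDLP)} $Z$. Its
transitions over a sampling interval $\Delta>0$ are governed by the
\emph{innovation term} $Z^*(\Delta):=\int_0^\Delta e^{s\Lambda}\,\rmd Z(s)$.

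The weak variance alpha-gamma (WVAG) process of Buchmann, Lu and Madan
\cite{BLM19} is a Brownian motion with drift $\mu$ and covariance $\Sigma$,
weakly subordinated by one common and $n$ idiosyncratic gamma clocks. The
vector $\mu$ controls its skewness. Lu \cite{Lu} built two LDOUPs from it, both
with $\Lambda=\lambda I$. In the WVAG-OU process the stationary distribution
is WVAG, and in the OU-WVAG process the BDLP is. The main result
\cite[Theorem 3.2]{Lu} gives characteristic exponents and finite
representations of $Z$ and $Z^*(\Delta)$ for the WVAG-OU process with $\mu=0$.

That theorem has three restrictions. First, it excludes skewness. For
invertible $\Sigma$, a WVAG distribution with $\mu\ne0$ is not
self-decomposable \cite{BLM20}, a result which extends Grigelionis \cite{Gr}.
Second, the mean reversion is scalar, and matrices are proposed as a further
problem in \cite[Section 5.3]{Lu}. Third, it has no counterpart for the OU-WVAG
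process \cite[Remark 3.13]{Lu}, which is simulated there by an Euler scheme.
Leung and Lu \cite{LL} have since expressed the characteristic exponent of this
innovation through dilogarithms. Finite representations are known for
univariate gamma and variance gamma drivers, by Qu, Dassios and Zhao \cite{QDZ}
and Sabino \cite{Sab}. We know of none for the skewed multivariate variance
gamma driver.

We address all three restrictions.
\begin{enumerate}[1.]
\item Theorem \ref{crit} and Corollary \ref{class} give a necessary and
sufficient condition for a WVAG distribution to be stationary for a given
matrix $\Lambda$. Singular $\Sigma$ is allowed. Whenever the condition holds,
we obtain all four parts of Lu's theorem.
\item Theorem \ref{skew} extends Lu's theorem to every $\mu$ by adding one
coordinate to the state. For invertible $\Sigma$ and $\mu\ne0$ this is minimal.
If also $n\ge3$, every minimal construction has the same matrix, up to the time
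scale and the choice of the extra coordinate. Its eigenvalues are
$\lambda,\dots,\lambda,2\lambda$.
\item Theorem \ref{driver} gives a finite representation of the OU-WVAG
innovation for every $\mu$ and invertible $\Sigma$. Its compound Poisson part
has $O(\Delta^3)$ jumps on average. This improves on the order $\Delta^2$ in
\cite{QDZ,Sab} even in one dimension, and is optimal among representations
with equally few variance gamma and gamma terms.
\end{enumerate}

Several ingredients come from earlier work. Subordination as a source of
operator self-decomposable laws is due to Barndorff-Nielsen, Pedersen and Sato
\cite{BPS}; see also \cite{KMPS}. This idea underlies our sufficient condition
and the construction in Theorem \ref{skew}. Testing self-decomposability by the
L\'evy density near the origin follows \cite{Gr,BLM20}. The negative binomial
mixture in Theorem \ref{crit}(iv) adapts the univariate formula of Cufaro
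Petroni and Sabino \cite{CPS}. Splitting an innovation into a known law and a
compound Poisson term follows \cite{QDZ}. Our step is to choose that law by
Jensen's inequality, which is what accommodates the skewness.

Section \ref{prelim} fixes notation. Section \ref{results} states the results
and discusses their scope, and Section \ref{proofs} proves them.

\section{Preliminaries}\label{prelim}

Vectors are columns, a prime denotes transposition, and $e_1,e_2,\dots$ are the
canonical basis vectors. We write $\Psi_Y$ for the characteristic exponent of
$Y$, or of $Y(1)$ for a L\'evy process. The normal law is $\NNN(m,S)$, and
$\Gamma(a,1)$ is the gamma law with shape $a$ and rate $1$.

\subsection{Variance Gamma Distributions}

For $m\in\RR^n$ and a covariance matrix $S$, put
\[
q_{m,S}(\theta):=1-\rmi\ip m\theta+\tfrac12\theta'S\theta,\qquad
F(m,S):=\RR m+\ran S.
\]
For $a>0$, let $\VVV(a,m,S)$ be the law of $Gm+\sqrt G\,S^{1/2}N$, where
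$G\sim\Gamma(a,1)$ and $N\sim\NNN(0,I)$ are independent. This variance gamma
law has characteristic function $q_{m,S}^{-a}$. Its L\'evy process is the sum
of its jumps, and has L\'evy measure $a\nu_{m,S}:=a\nu_{m,S,1}$, where
\begin{equation}\label{nu}
\nu_{m,S,b}:=\int_0^\infty\NNN(hm,hS)\,e^{-bh}\,\frac{\rmd h}h
=\nu_{m/b,S/b},\qquad b>0.
\end{equation}

We call $\VVV(a,m,S)$ a \emph{block} if $\dim F(m,S)\ge2$, or if $S=0$ and
$m\ne0$. In the latter case it is a \emph{gamma block}. When $\dim F(m,S)=1$,
factorising $q_{m,S}$ writes the law as a convolution of one or two gamma
blocks. So every finite sum of independent variance gamma vectors, plus a
constant, has the form
\begin{equation}\label{sum}
Y\eqd\eta+\sum_jV_j,\qquad
V_j\sim\VVV(a_j,m_j,S_j)\text{ independent blocks}.
\end{equation}
We abbreviate the associated objects to $q_j$, $F_j$ and $\nu_j$.

For $a>0$ and $0<p<1$, write $G\sim NB\Gamma(a,p)$ if $G$ is the sum of $K$
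independent standard exponential variables, where $K$ is independent of them
and $\PP(K=l)=\binom{a+l-1}{l}p^a(1-p)^l$, $l\ge0$.

\subsection{Weak Subordination}

We need only the following description of the WVAG distribution from
\cite{BLM19}. Its parameters are $n\ge2$, $a>0$, $\alpha\in(0,1/a)^n$,
$\mu,\eta\in\RR^n$ and a covariance matrix $\Sigma$. Set
\begin{gather*}
m:=(\alpha_k\mu_k)_k,\qquad
S:=((\alpha_k\wedge\alpha_l)\Sigma_{kl})_{k,l},\qquad
\beta_k:=1/\alpha_k-a,\\
\tau_k^\pm:=\tfrac12\Big(\alpha_k\mu_k\pm
\sqrt{\alpha_k^2\mu_k^2+2\alpha_k\Sigma_{kk}}\Big).
\end{gather*}
Then $W\sim WVAG^n(a,\alpha,\mu,\Sigma,\eta)$ means that
\begin{equation}\label{wvag}
W\eqd\eta+G_0m+\sqrt{G_0}\,S^{1/2}N
+\sum_{k=1}^n(\tau_k^+G_k^++\tau_k^-G_k^-)e_k,
\end{equation}
with independent $G_0\sim\Gamma(a,1)$, $G_k^\pm\sim\Gamma(\beta_k,1)$ and
$N\sim\NNN(0,I)$. The letter $W$ always denotes such a vector. If $\Sigma$ is
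invertible, then so is $S$ by Oppenheim's inequality, and
$\tau_k^-<0<\tau_k^+$. In that case $W$ has $2n+1$ blocks.

\subsection{Stationary LDOUPs}

All mean reversion matrices are assumed to have eigenvalues with positive real
parts. By Sato and Yamazato \cite[Theorems 4.1 and 4.2]{SY}, \eqref{sde} has a
stationary distribution if and only if the L\'evy measure $\rho$ of $Z$
integrates $\log^+|y|$. That distribution $Y$ is unique and infinitely
divisible, and its exponent and L\'evy measure are
\begin{equation}\label{sy}
\Psi_Y(\theta)=\int_0^\infty\Psi_Z(e^{-t\Lambda'}\theta)\,\rmd t,\qquad
\nu(B)=\iint_0^\infty\mathbf 1_B(e^{-t\Lambda}y)\,\rmd t\,\rho(\rmd y).
\end{equation}
In particular,
$\Psi_Z(\theta)=\partial_t\Psi_Y(e^{t\Lambda'}\theta)|_{t=0}$, so $\Lambda$ and
$Y$ determine the law of $Z$. Also
$X(t+\Delta)=e^{-\Delta\Lambda}(X(t)+Z^*)$, where $Z^*$ is a copy of
$Z^*(\Delta)$ independent of the past. If $Q$ is a linear surjection with
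$\Lambda$-invariant kernel, then $QX$ is again an LDOUP.

\section{LDOUPs Built from WVAG Processes}\label{results}

\subsection{WVAG-OU Process}\label{sec31}

We begin with a criterion for a class containing all WVAG distributions.

\begin{theorem}\label{crit}
Let $Y$ be as in \eqref{sum}, and suppose that those $F_j$ of dimension at
least two are distinct. Then $Y$ is the stationary distribution of an LDOUP
with matrix $\Lambda$ if and only if there are $r_j>0$ such that
\begin{equation}\label{eig}
\Lambda m_j=r_jm_j,\qquad \Lambda S_j+S_j\Lambda'=r_jS_j
\qquad\text{for all }j.
\end{equation}
In that case:
\begin{enumerate}[(i)]
\item $\Psi_Z(\theta)=\rmi\ip{\Lambda\eta}\theta
+\sum_ja_jr_j\big(q_j(\theta)^{-1}-1\big)$;
\item $Z$ is the drift $t\Lambda\eta$ plus independent compound Poisson
processes with rates $a_jr_j$ and jump laws $\VVV(1,m_j,S_j)$;
\item the innovation has exponent
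\[
\Psi_{Z^*(\Delta)}(\theta)=\rmi\ip{(e^{\Delta\Lambda}-I)\eta}\theta
-\sum_ja_j\log\frac{1+e^{r_j\Delta}(q_j(\theta)-1)}{q_j(\theta)};
\]
\item with independent $G_j\sim NB\Gamma(a_j,e^{-r_j\Delta})$ and
$N_j\sim\NNN(0,I)$,
\[
Z^*(\Delta)\eqd(e^{\Delta\Lambda}-I)\eta
+\sum_j\big(G_jm_j+\sqrt{G_j}\,S_j^{1/2}N_j\big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{class}
Suppose that no component of $W$ is constant. Then $W$ is the stationary
distribution of an LDOUP with matrix $\Lambda$ if and only if, for some
$\lambda>0$, one of the following holds:
\begin{enumerate}[(a)]
\item $\dim F(m,S)=1$ and $\Lambda=\lambda I$;
\item $\dim F(m,S)\ge2$, $\mu_k\Sigma_{kk}=0$ for all $k$, and $\Lambda$ is
diagonal, with $\Lambda_{kk}=\lambda$ if $\Sigma_{kk}>0$ and
$\Lambda_{kk}=2\lambda$ if $\Sigma_{kk}=0$.
\end{enumerate}
For invertible $\Sigma$, this means $\mu=0$ and $\Lambda=\lambda I$.
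\end{corollary}

So for invertible $\Sigma$, no $n\times n$ matrix permits skewness. The next
theorem shows that one more coordinate always does. Define
\[
\Lambda_\lambda:=\lambda\begin{pmatrix}I_n&m\\0&2\end{pmatrix},
\qquad\lambda>0.
\]

\begin{theorem}\label{skew}
Let $W\sim WVAG^n(a,\alpha,\mu,\Sigma,\eta)$.
\begin{enumerate}[(i)]
\item For every $\lambda>0$ there is a stationary LDOUP $(X,H)$ on
$\RR^n\times\RR$ with matrix $\Lambda_\lambda$, such that $X(t)\eqd W$ and
$H(t)\sim\Gamma(a,1)$. Parts (i)--(iv) of Theorem \ref{crit} hold for it, with
constant $(\eta,0)$ and with $(a_j,m_j,S_j,r_j)$ running through
\begin{equation}\label{lift}
\big(a,(m,1),S\oplus0,2\lambda\big)\quad\text{and}\quad
\big(\beta_k,(\tau_k^\pm e_k,0),0,\lambda\big),\quad k=1,\dots,n,
\end{equation}
where terms with $\tau_k^\pm=0$ are omitted.
\item If $\Sigma$ is invertible and $\mu\ne0$, then $W$ is not an affine image
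of the stationary distribution of any LDOUP of dimension at most $n$.
\item Let $\Sigma$ be invertible, $\mu\ne0$ and $n\ge3$. Let $(X,H)$ be any
stationary LDOUP on $\RR^n\times\RR$ with $X(0)\eqd W$. Then there are
$c_0\ne0$, $c\in\RR^n$ and $\lambda>0$ such that $(X,c_0H+\ip cX)$ has matrix
$\Lambda_\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
The process in (i) solves
\[
\rmd X=-\lambda(X+mH)\,\rmd t+\rmd Z_X,\qquad
\rmd H=-2\lambda H\,\rmd t+\rmd Z_H.
\]
The BDLP has drift $(\lambda\eta,0)$. With $E$ standard exponential, it makes
common jumps $(Em+\sqrt E\,S^{1/2}N,E)$ at rate $2a\lambda$, and jumps
$(\tau_k^\pm Ee_k,0)$ at rate $\lambda\beta_k$ for each sign. When $\mu=0$, the
variable $H$ leaves the first equation and $X$ is the WVAG-OU process. We then
recover \cite[Theorem 3.2]{Lu}, where the BDLP is written as $Z(\lambda t)$.
Even in this case, Theorem \ref{crit}(iv) replaces the Poisson sums used there
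by a fixed number of negative binomial, gamma and normal draws. Part (iii)
assumes nothing about the BDLP or the law of $H$. \qed
\end{remark}

\subsection{OU-WVAG Process}\label{sec32}

The OU-WVAG process has $\Lambda=\lambda I$ and BDLP $Z(t)=W(\lambda t)$, where
$(W(t))_{t\ge0}$ is the L\'evy process with $W(1)\eqd W$. Put
$T:=\lambda\Delta$. Then $Z^*(\Delta)$ is $(e^T-1)\eta$ plus independent terms
\[
V^*:=\int_0^Te^s\,\rmd V(s),
\]
one for the L\'evy process $V$ of each block.

Consider one block $\VVV(a,m,S)$ with $S=0$ or $m\in\ran S$. If $S=0$, put
$\sigma:=0$, $c(s):=1$ and $b(s):=e^{-s}$, and let $\xi$ be any unit vector.
Otherwise put $c(s):=e^{-s}$ and $b(s):=e^{-2s}$, and write
$m=\sigma S^{1/2}\xi$ with $\sigma\ge0$ and a unit vector $\xi\in\ran S$.
Define
\[
\bar c:=\frac1T\int_0^Tc(s)\,\rmd s,\quad
\delta(s):=\sigma(c(s)-\bar c),\quad
\bar b:=\frac1T\int_0^T\big(b(s)+\tfrac12\delta(s)^2\big)\rmd s.
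\]
For $(s,u,t)\in D:=[0,T]\times[0,1]\times[-1,1]$, let
\begin{align*}
c_{s,u}&:=(1-u)\bar c+uc(s),\\
b_{s,u}&:=(1-u)\bar b+ub(s)+\tfrac12u(1-u)\delta(s)^2,\\
\varphi(s,u,t)&:=\frac{3a(1-u)}{2b_{s,u}}
\bigg(\delta(s)t-(\partial_ub_{s,u})\sqrt{\frac{1-t^2}{2b_{s,u}}}\bigg)^2.
\end{align*}

\begin{theorem}\label{driver}\leavevmode
\begin{enumerate}[(i)]
\item For a block with $S=0$ or $m\in\ran S$, let $(s_l,u_l,t_l)$ be the points
of a Poisson process on $D$ with intensity $\varphi$. Independently, take
$G_l\sim\Gamma(5/2,1)$, $N_l\sim\NNN(0,I-\xi\xi')$ and
$\bar V\sim\VVV(aT,\bar cm/\bar b,S/\bar b)$, all independent. With
$h_l:=G_l(1-t_l^2)/b_{s_l,u_l}$,
\begin{equation}\label{rep}
V^*\eqd\bar V+\sum_l\Big(h_lc_{s_l,u_l}m
+\sqrt{h_l}\,S^{1/2}\big(t_l\sqrt{2G_l}\,\xi+N_l\big)\Big).
\end{equation}
\item The mean number $R$ of terms in this sum is
\[
R=aT\log\frac{\sinh(T/2)}{T/2}\le\frac{aT^3}{24}
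\]
if $S=0$, and otherwise
\[
R=aT\log\bigg[\frac{\sinh T}{T}
\bigg(1+\frac{\sigma^2}2\Big(1-\frac{\tanh(T/2)}{T/2}\Big)\bigg)\bigg]
\le\frac{a(4+\sigma^2)T^3}{24}.
\]
\item For the OU-WVAG process with invertible $\Sigma$, part (i) applies to all
$2n+1$ blocks. Let $R_{\rm tot}$ be the sum of their values of $R$. Suppose
that $Z^*(\Delta)$ is distributed as an independent sum of a constant, at most
$2n+1$ blocks, and a compound Poisson vector with $\widetilde R$ jumps on
average. Then there are exactly $2n+1$ blocks and
$\widetilde R\ge R_{\rm tot}$. Equality requires the blocks to be the
$\bar V$ of part (i).
\end{enumerate}
\end{theorem}

\begin{remark}
Formula \eqref{rep} simulates the transitions exactly. Indeed, with
$\delta_*:=\sigma(1-e^{-T})$, the Cauchy-Schwarz inequality gives
\[
\varphi\le\frac{3a}{2b(T)}
\bigg(\delta_*^2+\frac{(1-b(T)+\delta_*^2)^2}{2b(T)}\bigg).
\]
The points can therefore be obtained by thinning a homogeneous Poisson process
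on $D$, which has $O(T^3)$ points on average as $T\to0$. For a gamma block,
the method of \cite{QDZ,Sab} uses $aT^2/2$ jumps on average. This exceeds $R$
for every $T$, since $\sinh x<xe^x$. If the sums in \eqref{rep} are dropped,
the law of a sampled path on a fixed time interval changes by $O(\Delta^2)$ in
total variation. \qed
\end{remark}

Among diagonal matrices, only the scalar ones admit such a representation.

\begin{proposition}\label{diag}
Let $Z$ be a WVAG process with invertible $\Sigma$, and let $\Lambda$ be
diagonal but not scalar. Then for no $\Delta>0$ is $Z^*(\Delta)$ distributed as
an independent sum of a constant, finitely many blocks and a compound Poisson
vector.
\end{proposition}

\subsection{Discussion}

The results leave some questions open. We do not know whether Theorem
\ref{skew}(iii) holds for $n=2$. It identifies the matrix, and we make no claim
that the BDLP is unique. Theorem \ref{driver} concerns transitions from a given
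state, and does not sample the stationary distribution of the OU-WVAG process.
Finally, $H$ is unobserved in the skewed model, so the likelihood method of
\cite{Lu} would need a filtering step.

\section{Proofs}\label{proofs}

\subsection{A Useful Lemma}

For $d\ge2$, let
\[
\kappa_d(z):=\frac1{\Gamma(d/2)}\int_0^\infty t^{d/2-1}e^{-t-z^2/(4t)}\,\rmd t,
\qquad z\ge0.
\]
Put $\ell_2(z):=\log(1/z)$, and $\ell_d:=1$ for $d\ge3$. Let
$C_d:=\Gamma(d/2)\pi^{-d/2}$, which is $2$ divided by the area of the unit
sphere.

\begin{lemma}\label{dens}\leavevmode
\begin{enumerate}[(i)]
\item The measure $\nu_{m,I_d,b}$ has density
$C_d|x|^{-d}e^{\ip mx}\kappa_d(\gamma|x|)$, where $\gamma:=\sqrt{2b+|m|^2}$.
This density decays exponentially at infinity.
\item There is $c_d>0$ such that $-\kappa_d'(z)\sim c_dz\ell_d(z)$ and
$1-\kappa_d(z)\sim\frac12c_dz^2\ell_d(z)$ as $z\downarrow0$.
\item If $L\sim\VVV(1,0,I_d)$, then $\PP(|L|>r)=\kappa_d(\sqrt2r)$.
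\item On $\RR^p\times\RR$, $p\ge1$, the measure $\nu_{(0,1),I_p\oplus0}$ has
density
\[
(2\pi)^{-p/2}g^{-1-p/2}e^{-g-|x|^2/(2g)}\mathbf 1_{\{g>0\}}.
\]
\item For every block, $\nu_{m,S}$ is absolutely continuous with respect to
Lebesgue measure on $F(m,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density in (i) follows from \eqref{nu} on substituting $t=|x|^2/(2h)$. The
function $\kappa_d$ is a constant multiple of $z^{d/2}K_{d/2}(z)$, where $K$ is
the modified Bessel function, and the derivative of this product is
$-z^{d/2}K_{d/2-1}(z)$. The standard asymptotics of $K$ give (ii) and, since
$\gamma>|m|$, the decay in (i). For (iii),
$\PP(|L|>r)=\EE e^{-r^2/|N|^2}$ with $|N|^2/2\sim\Gamma(d/2,1)$. Part (iv) is
immediate from \eqref{nu}. For (v), a block other than a gamma block takes the
form (i) or (iv) in suitable linear coordinates on $F(m,S)$, according as
$m\in\ran S$ or not.
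\end{proof}

\subsection{Proofs for Section \ref{sec31}}

\begin{proof}[Proof of Theorem \ref{crit}]
\emph{Sufficiency and (i)--(iv).} By \eqref{eig},
$e^{t\Lambda}m_j=e^{r_jt}m_j$ and
$e^{t\Lambda}S_je^{t\Lambda'}=e^{r_jt}S_j$. Hence
\[
q_j(e^{t\Lambda'}\theta)=1+e^{r_jt}(q_j(\theta)-1).
\]
Define $Z$ by (ii). It has exponent (i) and all moments. Since
$\Psi_Y(\theta)=\rmi\ip\eta\theta-\sum_ja_j\log q_j(\theta)$, we get
$\partial_t\Psi_Y(e^{t\Lambda'}\theta)=\Psi_Z(e^{t\Lambda'}\theta)$.
Integrating over $(-\infty,0]$ and using \eqref{sy} shows that $Y$ is
stationary. Integrating over $[0,\Delta]$ gives (iii). Finally, with
$p=e^{-r_j\Delta}$,
\[
\Big(\frac{q_j}{1+(q_j-1)/p}\Big)^{a_j}
=\Big(\frac p{1-(1-p)/q_j}\Big)^{a_j}
=\sum_{l\ge0}\binom{a_j+l-1}lp^{a_j}(1-p)^lq_j^{-l},
\]
which proves (iv).

\emph{Necessity.} By \eqref{sy}, the measure $\nu=\sum_ja_j\nu_j$ satisfies
$\nu(e^{t\Lambda}B)\le\nu(B)$ for $t\ge0$. So the nonzero measure
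$B\mapsto a_j\nu_j(e^{t\Lambda}B)$, which is absolutely continuous on
$e^{-t\Lambda}F_j$, is dominated by $\nu$. Lebesgue measures on distinct
subspaces are mutually singular, so $e^{-t\Lambda}F_j$ is one of the finitely
many $F_i$. By continuity in $t$, it is $F_j$. Thus $F_j$ is
$\Lambda$-invariant, which proves \eqref{eig} for gamma blocks.

Now let $d:=\dim F_j\ge2$, restrict $\Lambda$ to $F_j$, and drop the index on
$m_j$ and $S_j$. No other block has this subspace, so
$\nu_j(e^{t\Lambda}B)\le\nu_j(B)$. The density $f$ of $\nu_j$ therefore
satisfies $e^{t\tr\Lambda}f(e^{t\Lambda}x)\le f(x)$ almost everywhere.
Differentiating at $t=0$, on the open set where $f$ is smooth and positive,
gives
\begin{equation}\label{div}
\tr\Lambda+\ip{\nabla\log f(x)}{\Lambda x}\le0.
\end{equation}
Condition \eqref{eig} is preserved by linear changes of coordinates, so there
are two cases.

Suppose first that $S=I_d$. At $x=\varepsilon u$ with $|u|=1$, \eqref{div}
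reads
\[
\tr\Lambda-d\ip u{\Lambda u}+\varepsilon\ip m{\Lambda u}
+\gamma\varepsilon\frac{\kappa_d'(\gamma\varepsilon)}
{\kappa_d(\gamma\varepsilon)}\ip u{\Lambda u}\le0.
\]
Letting $\varepsilon\to0$ gives $\tr\Lambda\le d\ip u{\Lambda u}$. Both sides
have the same average over the sphere, so they are equal. Thus
$\Lambda+\Lambda'=rI$ with $r=2\tr\Lambda/d>0$. Now divide the display by
$\varepsilon$ and use $\kappa_d'(0+)=0$. This gives $\ip m{\Lambda u}\le0$ for
all $u$, so $m=0$, and \eqref{eig} holds.

Suppose next that $m=(0,1)$ and $S=I_{d-1}\oplus0$. Write
$\Lambda(x,g)=(Ax+gv,\ip cx+rg)$ and use Lemma \ref{dens}(iv). For fixed $g$,
the left side of \eqref{div} is a polynomial in $x$ of degree at most three,
with cubic part $\ip cx|x|^2/(2g^2)$. Hence $c=0$. With $x=\sqrt g\,z$ and
$B:=A-rI/2$, the inequality becomes
\[
\tr B-\ip z{Bz}-\sqrt g\,\ip vz-rg\le0.
\]
Letting $g\to0$ gives $\tr B\le\ip z{Bz}$. Both sides have the same standard
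normal average, so $B+B'=0$. The remaining inequality forces $v=0$. Thus
\eqref{eig} holds, and $r>0$ because it is an eigenvalue of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{class}]
Theorem \ref{crit} applies, as at most one block has $\dim F_j\ge2$. Every axis
carries a gamma block, and \eqref{eig} holds for all these blocks exactly when
$\Lambda$ is diagonal. If $F(m,S)$ is a line, it is spanned by a vector with no
zero entry. Such a vector is an eigenvector exactly when $\Lambda$ is scalar.
Otherwise, \eqref{eig} for the common block says that $\Lambda_{kk}=r$ whenever
$\mu_k\ne0$, and $\Lambda_{kk}+\Lambda_{ll}=r$ whenever $\Sigma_{kl}\ne0$.
Since $\Sigma_{kl}\ne0$ implies $\Sigma_{kk}\Sigma_{ll}>0$, this is (b) with
$r=2\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{skew}]
\emph{(i).} Adjoin $G_0$ as a last coordinate to the right side of
\eqref{wvag}. The resulting vector has the blocks in \eqref{lift}. We have
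\[
\Lambda_\lambda(m,1)=2\lambda(m,1),\quad
\Lambda_\lambda(S\oplus0)=\lambda(S\oplus0),\quad
\Lambda_\lambda(e_k,0)=\lambda(e_k,0),
\]
so \eqref{eig} holds and Theorem \ref{crit} applies.

\emph{(ii).} The law of $W$ lies in no affine hyperplane. The dimension would
therefore be $n$ and the affine map invertible. An invertible affine image of
an LDOUP is an LDOUP, which contradicts Corollary \ref{class}.

\emph{(iii).} Let $\Lambda$ be the matrix of $(X,H)$ and $\rho$ the L\'evy
measure of its BDLP. Let $P$ be the projection onto the first $n$ coordinates,
and put
\[
v:=P\Lambda e_{n+1},\qquad x_y(t):=Pe^{-t\Lambda}y,\quad y\in\RR^{n+1}.
\]
If $v=0$, then $X$ is an LDOUP, contrary to (ii). So $v\ne0$. It follows that
$e_{n+1}$ is not an eigenvector, and that the value and derivative of $x_y$ at
$0$ determine $y$.

By \eqref{sy}, the L\'evy measure of $W$ is the image of
$\rmd t\,\rho(\rmd y)$ under $(t,y)\mapsto x_y(t)$, away from $0$. Each curve
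$x_y$ is real analytic. It therefore either lies in one coordinate axis or
meets the axes at only countably many times. Let $\rho_0$ be the restriction of
$\rho$ to those $y$ of the second kind. The gamma blocks of $W$ live on the
axes, which are $\nu_{m,S}$-null. Hence
\begin{equation}\label{occ}
a\int f\,\rmd\nu_{m,S}=\iint_0^\infty f(x_y(t))\,\rmd t\,\rho_0(\rmd y)
\end{equation}
for every $f$ that is nonnegative or $\nu_{m,S}$-integrable. Below, $K$ denotes
a finite constant that may change from line to line.

\medskip\noindent
\emph{Step 1. If all eigenvalues of $\Lambda$ are real, then adding a linear
function of $X$ to $H$ brings $\Lambda$ to the form}
\begin{equation}\label{tri}
\begin{pmatrix}\lambda I_n&v\\0&\tilde\lambda\end{pmatrix}.
\end{equation}
Suppose that $P$ maps every eigenspace onto a proper subspace of $\RR^n$.
Choose an open cone $C$ containing the nonzero points of these finitely many
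subspaces. Its solid angle $|C|$ can be made arbitrarily small.

For $y\ne0$, the Jordan form gives
$e^{-t\Lambda}y=t^je^{-\gamma t}(u+o(1))$ as $t\to\infty$, where $u$ is an
eigenvector with eigenvalue $\gamma\in(0,\|\Lambda\|]$. Here $Pu\ne0$. So the
time that $x_y$ spends in $C\cap\{|x|>\varepsilon\}$ is asymptotic to
$\gamma^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$. On the other hand,
Lemma \ref{dens}(i) gives
\[
a\nu_{m,S}(C\cap\{|x|>\varepsilon\})\le K|C|\log(1/\varepsilon)+K,
\]
with $K$ independent of $C$. By \eqref{occ} and Fatou's lemma,
$\rho_0(\RR^{n+1})\le K\|\Lambda\|\,|C|$. Thus $\rho_0=0$, which contradicts
\eqref{occ}.

Some eigenspace therefore projects onto $\RR^n$. It does not contain $e_{n+1}$,
so it is a graph $\{(x,\ip cx):x\in\RR^n\}$. Replacing $H$ by $H-\ip cX$ gives
\eqref{tri}.

\medskip\noindent
\emph{Step 2. If $\lambda>0$ and $x_y(t)-e^{-\lambda t}x_y(0)\in\RR m$ for all
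$y$ and $t$, then $2\lambda$ is an eigenvalue of $\Lambda$.}

Rescale time so that $\lambda=1$. Choose linear coordinates
$x=(w,z)\in\RR^{n-1}\times\RR$ in which $S=I$ and $m=(0,m_0)$ with $m_0>0$.
Then $x_y(t)=(e^{-t}w_y,z_y(t))$ for some vector $w_y$. Write
\[
\kappa:=\kappa_{n-1},\qquad
\omega(s):=e^{-2s}\ell_{n-1}(e^{-s}),\qquad
\chi(r):=\det(rI+\Lambda).
\]
Fix a smooth nonzero $\psi\ge0$ with compact support in $(-1,0)$. Put
$\zeta:=\chi(\partial)\psi$, where $\partial$ denotes differentiation, and
\[
M(s):=a\int z\,\zeta(s+\log|w|)\,\nu_{m,S}(\rmd w,\rmd z).
\]
This integral converges absolutely. We estimate it in two ways as
$s\to\infty$.

First, \eqref{nu} gives $M(s)=am_0\EE\,\zeta(s+\log|L|)$ with
$L\sim\VVV(1,0,I_{n-1})$. By Lemma \ref{dens}(ii)--(iii), the density of
$s+\log|L|$ at $u$ is asymptotic to $2c_{n-1}\omega(s)e^{2u}$, uniformly on
$[-1,0]$. Integration by parts then yields
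\begin{equation}\label{lim}
\frac{M(s)}{\omega(s)}\longrightarrow
2c_{n-1}am_0\,\chi(-2)\int\psi(u)e^{2u}\,\rmd u.
\end{equation}

Second, \eqref{occ} gives
\[
M(s)=\int_{\{w_y\ne0\}}\int_0^\infty
z_y(t)\,\zeta(s-t+\log|w_y|)\,\rmd t\,\rho_0(\rmd y).
\]
Integrate by parts in $t$ until all derivatives fall on $z_y$. By the
Cayley-Hamilton theorem $\chi(\partial)z_y=0$, so only the boundary terms at
$t=0$ remain. These are bounded by $K|y|$, and they vanish outside
$A_s:=\{y:0<|w_y|\le e^{-s}\}$. Thus
\begin{equation}\label{bd}
|M(s)|\le K\int_{A_s}|y|\,\rho_0(\rmd y).
\end{equation}
We show that the right side is $o(\omega(s))$.

Take $f=\mathbf 1_{\{|w|>r\}}$ in \eqref{occ}. The $w$-marginal of $\nu_{m,S}$
is $\nu_{0,I_{n-1}}$, so
\[
2a\int_r^\infty\kappa(\sqrt2u)\frac{\rmd u}u
=\int_r^\infty\rho_0(|w_y|>u)\frac{\rmd u}u,\qquad r>0.
\]
Hence $\rho_0(|w_y|>r)=2a\kappa(\sqrt2r)$, and
\begin{equation}\label{small}
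\rho_0(A_s)=2a\big(1-\kappa(\sqrt2e^{-s})\big)=O(\omega(s)).
\end{equation}

Next, $y\mapsto\int_0^1|x_y(t)|\,\rmd t$ is a norm, so it is at least
$2\beta|y|$ for some $\beta>0$. For $|y|>\varepsilon$ this gives
\[
\int_0^1|x_y(t)|\,\mathbf 1_{\{|x_y(t)|>\beta\varepsilon\}}\,\rmd t
\ge\beta|y|.
\]
So, for fixed $\varepsilon>0$, \eqref{occ} and Lemma \ref{dens}(i) imply
\begin{equation}\label{large}
\int_{A_s\cap\{|y|>\varepsilon\}}|y|\,\rmd\rho_0
\le\frac a\beta\int_{\{|x|>\beta\varepsilon,\ |w|\le e^{-s}\}}
|x|\,\rmd\nu_{m,S}=O(e^{-(n-1)s}).
\end{equation}
This is $o(\omega(s))$, because $\omega(s)=se^{-2s}$ for $n=3$ and
$\omega(s)=e^{-2s}$ for $n\ge4$. Combining \eqref{bd}--\eqref{large} gives
$\limsup_s|M(s)|/\omega(s)\le K\varepsilon$, with $K$ independent of
$\varepsilon$. The limit in \eqref{lim} is therefore zero, so
$\det(\Lambda-2I)=\chi(-2)=0$.

\medskip\noindent
\emph{Step 3. Conclusion.}
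Return to the original coordinates. The L\'evy measure of $W$ charges every
axis. So for each $k\le n$, some nonzero curve $x_y$ lies in $\RR e_k$. The
span $U_k$ of the corresponding orbit $\{e^{-t\Lambda}y\}$ is
$\Lambda$-invariant. It lies in $\Pi_k:=\operatorname{span}(e_k,e_{n+1})$, and
$PU_k\ne\{0\}$.

Suppose that $v$ lies on no axis. Then no $\Pi_k$ is invariant, so each $U_k$
is a line. This gives $n$ linearly independent real eigenvectors, so all $n+1$
eigenvalues are real. By Step 1 we may assume \eqref{tri}. Let
$Q:\RR^n\to\RR^{n-1}$ be linear with kernel $\RR v$. Then $QX$ is a stationary
LDOUP with matrix $\lambda I$. Its stationary law consists of gamma blocks and
the block $\VVV(a,Qm,QSQ')$, where $QSQ'$ has rank $n-1\ge2$. For this block,
\eqref{eig} gives $r=2\lambda$ and then $Qm=0$. Hence $\RR v=\RR m$, and
Step 2 gives $\tilde\lambda=2\lambda$.

Suppose instead that $v\in\RR e_k$. Then $\Pi_k=U_k+\RR e_{n+1}$ is invariant.
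Deleting the $k$th component of $X$ thus leaves a stationary LDOUP, whose
stationary law is $WVAG^{n-1}$ with invertible covariance parameter. By
Corollary \ref{class}, its matrix is $\lambda I$ and $\mu_l=0$ for $l\ne k$. So
again $\RR v=\RR m$, and Step 2 applies. The eigenvalues of $\Lambda$ now
include $2\lambda$ and $n-1$ copies of $\lambda$, so all are real and Step 1
applies. As $n-1\ge2$, the eigenvalue repeated $n$ times in \eqref{tri} must be
this $\lambda$, and $\tilde\lambda=2\lambda$.

In both cases, rescaling $H$ turns $v$ into $\lambda m$.
\end{proof}

\subsection{Proofs for Section \ref{sec32}}

\begin{proof}[Proof of Theorem \ref{driver}]
\emph{(i).} Both sides of \eqref{rep} are sums of the points of a Poisson
process, so it suffices to compare L\'evy measures. By \eqref{nu}, that of
$V^*$ is
\[
\nu^*=a\int_0^T\nu_{e^sm,e^{2s}S}\,\rmd s
=a\int_0^T\nu_{c(s)m,S,b(s)}\,\rmd s.
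\]
On $\RR^n\times(0,\infty)$ put
$\Omega(\rmd x,\rmd h):=\NNN(0,hI)(\rmd x)\,\rmd h/h$ and
\[
A_{s,u}(x,h):=\sigma c_{s,u}\ip\xi x
-\big(b_{s,u}+\tfrac12\sigma^2c_{s,u}^2\big)h.
\]
Then
\begin{equation}\label{tilt}
e^{A_{s,u}}\Omega=\NNN(h\sigma c_{s,u}\xi,hI)(\rmd x)\,
e^{-b_{s,u}h}\,\frac{\rmd h}h.
\end{equation}
Let $J(x,h):=S^{1/2}x$ if $S\ne0$, and $J(x,h):=hm$ if $S=0$. In both cases,
$J$ maps \eqref{tilt} to $\nu_{c_{s,u}m,S,b_{s,u}}$.

The definition of $b_{s,u}$ makes $A_{s,u}$ affine in $u$; call its slope
$B_s$. The value $\bar A:=A_{s,0}$ does not depend on $s$, and the definitions
of $\bar c$ and $\bar b$ give $\int_0^TB_s\,\rmd s=0$. Taylor's formula
therefore gives Jensen's inequality with an explicit remainder:
\begin{equation}\label{taylor}
\int_0^Te^{A_{s,1}}\,\rmd s=Te^{\bar A}
+\int_0^T\!\!\int_0^1(1-u)B_s^2e^{A_{s,u}}\,\rmd u\,\rmd s.
\end{equation}
Multiply by $a\Omega$ and apply $J$. The left side becomes $\nu^*$, and the
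first term on the right becomes the L\'evy measure of $\bar V$.

To identify the last term, fix $(s,u)$ and write $b,c,\delta$ for
$b_{s,u},c_{s,u},\delta(s)$, with $\dot b:=\partial_ub$. Substitute
$x=h\sigma c\xi+\sqrt h\,N$ and $h=E/b$, and let $N_\xi:=\ip\xi N$. Then
$B_s=\delta\sqrt h\,N_\xi-\dot bh$. By \eqref{tilt}, the measure
$B_s^2e^{A_{s,u}}\Omega$ is the joint law of a standard exponential $E$ and an
independent standard normal $N$, weighted by
\begin{equation}\label{weight}
b^{-1}\big(\delta N_\xi-\dot b\sqrt{E/b}\big)^2.
\end{equation}
Now put $N_\xi=t\sqrt{2G}$ and $E=G(1-t^2)$. The Jacobian is $\sqrt{2G}$. So,
before weighting, $t$ is uniform on $[-1,1]$ and independent of
$G\sim\Gamma(3/2,1)$. The weight \eqref{weight} equals
\[
2G\,b^{-1}\big(\delta t-\dot b\sqrt{(1-t^2)/(2b)}\big)^2,
\]
and $2G$ times the $\Gamma(3/2,1)$ density is three times the $\Gamma(5/2,1)$
density. The last term of \eqref{taylor} thus gives $(s,u,t)$ the intensity
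$\varphi$, with independent marks $G\sim\Gamma(5/2,1)$ and
$N-N_\xi\xi\sim\NNN(0,I-\xi\xi')$. In these variables, $J$ is the summand in
\eqref{rep}.

\emph{(ii).} The mean of \eqref{weight} is $\delta^2/b+\dot b^2/b^2$. This
equals $-\partial_u^2\log b$, because $\partial_u^2b=-\delta^2$. Also
$\int_0^T\partial_ub_{s,u}|_{u=0}\,\rmd s=0$. Taylor's formula gives
\[
R=-a\int_0^T\!\!\int_0^1(1-u)\,\partial_u^2\log b_{s,u}\,\rmd u\,\rmd s
=a\int_0^T\log\frac{\bar b}{b(s)}\,\rmd s.
\]
Evaluating $\bar b$ yields the two formulas. The bounds follow from
$\log(\sinh x/x)\le x^2/6$ and $1-\tanh x/x\le x^2/3$.

\emph{(iii).} Part (i) applies because $S$ is invertible. Partition
$\RR^n\setminus\{0\}$ into the $2n$ open half-axes and the complement of the
axes. The L\'evy measure of $Z^*(\Delta)$ is infinite on each of these $2n+1$
regions, whereas that of any block is concentrated on one of them. So a
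competing representation has exactly one block in each region. Its L\'evy
measure $\tilde\nu$ is such that $\nu^*-\tilde\nu$ is finite and nonnegative,
where $\nu^*$ belongs to the $V^*$ of that region. We claim that
\begin{equation}\label{claim}
\tilde\nu=aT\nu_{\bar cm,S,\tilde b}\quad\text{for some }\tilde b\ge\bar b,
\end{equation}
where $(a,m,S)$ now refers to the block of $W$ in that region.

On a half-axis, parametrised by $hm$, the densities of $\nu^*$ and $\tilde\nu$
are $ah^{-1}\int_0^Te^{-b(s)h}\,\rmd s$ and $\tilde ah^{-1}e^{-\tilde bh}$.
Finiteness of the difference gives $\tilde a=aT$. Nonnegativity as $h\to0$ then
gives $\tilde b\ge\bar b$.

Off the axes, choose coordinates in which $S=I$, so that $|m|=\sigma$. The
measure $\nu^*$ is infinite on every open cone, hence so is $\tilde\nu$. The
matrix $\tilde S$ of the competing block is therefore invertible, since
otherwise $\tilde\nu$ would live on a closed half-space. Let $\tilde a$ be its
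shape. At $\varepsilon u$, with $|u|=1$ and $\varepsilon\to0$, the two
densities are uniformly asymptotic to
\[
aTC_n\varepsilon^{-n}\quad\text{and}\quad
\tilde aC_n(\det\tilde S)^{-1/2}\ip u{\tilde S^{-1}u}^{-n/2}\varepsilon^{-n}.
\]
These must agree, so $\tilde S$ is scalar and $\tilde a=aT$. We can thus write
$\tilde\nu=aT\nu_{\tilde m,I,\tilde b}$. By Lemma \ref{dens}(i) and continuity,
\[
e^{\ip{\tilde m}x}\kappa_n(\tilde\gamma|x|)
\le\frac1T\int_0^Te^{c(s)\ip mx}\kappa_n(\gamma_s|x|)\,\rmd s
\qquad\text{for all }x,
\]
where $\tilde\gamma^2=2\tilde b+|\tilde m|^2$ and
$\gamma_s^2=2b(s)+\sigma^2c(s)^2$. Since $\kappa_n(z)=1+o(z)$, the first order
terms at $0$ force $\tilde m=\bar cm$. Now let $x\to0$ orthogonally to $m$,
which is possible as $n\ge2$. Lemma \ref{dens}(ii) gives
\[
\tilde\gamma^2\ge\frac1T\int_0^T\gamma_s^2\,\rmd s=2\bar b+\sigma^2\bar c^2.
\]
This proves \eqref{claim}.

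By \eqref{claim} and Frullani's integral, $\nu^*-\tilde\nu$ has mass
$R+aT\log(\tilde b/\bar b)$. This is at least $R$, with equality only if
$\tilde b=\bar b$. Summing over the regions completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{diag}]
Suppose that such a representation exists. Projecting onto two coordinates, we
may assume that $n=2$ and $\varepsilon:=\Lambda_{22}-\Lambda_{11}\ne0$. Compare
the real parts of the exponents at $t\theta$ as $t\to\infty$, where
$\theta=(1,z)$.

For all but finitely many $z$, each block contributes a multiple of $\log t$,
plus a multiple of the logarithm of the modulus of a polynomial in $z$, plus
$o(1)$. The compound Poisson term is bounded. For all but countably many $z$,
its Ces\`aro mean in $t$ tends to minus the mass of its L\'evy measure. On the
other side, with $p(z):=S_{11}+2S_{12}z+S_{22}z^2>0$,
\begin{align*}
\operatorname{Re}\Psi_{Z^*(\Delta)}(t\theta)
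&=K_1\log t+K_2-2\beta_2\Delta\log|z|-a\,g(z)+o(1),\\
g(z)&:=\int_0^\Delta\log p(e^{\varepsilon s}z)\,\rmd s,
\end{align*}
for constants $K_1,K_2$. The $\log t$ terms must cancel. Taking Ces\`aro means
then shows that $g'$ is a rational function. But
\[
\exp\big(\varepsilon zg'(z)\big)=p(e^{\varepsilon\Delta}z)/p(z).
\]
The right side is rational and nonconstant, so it is not the exponential of a
rational function. This is a contradiction.
\end{proof}

\end{document}
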